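# Deterministic AMPC Connectivity in Optimal Space and the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latypov, Łącki, Maus and Uitto gave a randomized algorithm for forest connectivity in the Adaptive Massively Parallel Computation (AMPC) model that uses $O(k)$ rounds and $O(n\log^{(k)}n)$ total space. We ask what becomes of this tradeoff without randomness.

We show that the entire tradeoff can be achieved deterministically. More generally, we compute the connected components and a minimum spanning forest of a graph with Hadwiger number $h$ deterministically in $O(k+\log\log h)$ rounds and $O(m+n\log^{(k)}n)$ total space. For forests, planar graphs and every other class excluding a fixed minor, this gives $O(\log^* n)$ rounds in linear total space.

We also prove a lower bound for *vertex-centric* algorithms, which access memory only by following pointers. A deterministic $k$-round algorithm of this kind needs $\Omega(n\log^{(k)}n)$ operations in some round, even on inputs that consist of at most three long cycles. On these inputs a randomized one needs only $O(1)$ rounds and $O(n)$ operations.

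## 1 Introduction

In the AMPC model [BDE+19], machines with $S$ words of space each compute in synchronous rounds. During a round, a machine makes $O(S)$ queries to a read-only distributed hash table (DHT), and each query may depend on the earlier answers. It also makes $O(S)$ writes to the DHT of the next round. The *total space* is $S$ times the number of machines. For a graph with $n$ vertices and $m$ edges, it is *optimal* if it is $O(n+m)$. Throughout, $S=n^\delta$ for an arbitrary constant $\delta\in(0,1)$.

Latypov, Łącki, Maus and Uitto [LŁMU23] studied connectivity in optimal space. They obtained $O(\log^* n)$ rounds for forests and $2^{O(\log^* n)}$ expected rounds for general graphs. Both results rest on a step that shrinks the graph by a factor *exponential* in the space available per vertex.

This step uses randomness twice. Random ranks ensure that only a few vertices run long searches, and a random assignment of vertices to machines spreads those searches evenly. The method of conditional expectations, in its usual form, replaces neither use. It evaluates seeds on neighborhoods that have already been collected, and here the relevant neighborhoods are exponentially larger than the space per vertex.

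This leads to our question: does the iterated-logarithm tradeoff come from random ranks, or is it what a deterministic algorithm can and must pay?

### 1.1 Our Contributions

Our first result removes the randomness from the forest algorithm of [LŁMU23] at no asymptotic cost.

**Theorem 1.1.** *For every $1\le k\le\log^* n$, a deterministic AMPC algorithm computes the connected components of an $n$-vertex forest in $O(k)$ rounds and $O(n\log^{(k)}n)$ total space. In particular, $O(\log^* n)$ rounds suffice in optimal space.*

The *Hadwiger number* of a graph is the largest $h$ such that $K_h$ is one of its minors. We write $\log\log h$ for $\log\log(h+4)$.

**Theorem 1.2.** *For every $1\le k\le\log^* n$, a deterministic AMPC algorithm computes the connected components and a minimum spanning forest of a weighted graph with Hadwiger number $h$ in $O(k+\log\log h)$ rounds and $O(m+n\log^{(k)}n)$ total space. The algorithm does not need to know $h$.*

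On graphs that exclude a fixed minor, this gives $O(\log^* n)$ rounds in optimal space. For these graphs it improves on the randomized $2^{O(\log^* n)}$ bound of [LŁMU23]. When $h$ is polynomial in $n$, we only obtain $O(\log\log n)$ rounds, and we do not know whether the dependence on $h$ can be removed.

Our last result is a lower bound for *vertex-centric* algorithms, defined in Section 5. In such an algorithm every vertex has a memory cell and runs one process per round. A process can access only cells to which it has obtained a pointer. Cells and processes may be arbitrarily large, and load balancing is free. The *cost* of a round is $n$ plus the number of reads and writes. Call an input *simple* if it consists of at most three cycles, each of length at least $\sqrt n$.

**Theorem 1.3.** *Every deterministic $k$-round vertex-centric algorithm that computes the connected components of all simple inputs has a round of cost at least $\frac1{720}\,n\log^{(k)}n$ on some simple input. In particular, cost $O(n)$ per round requires $\log^* n-O(1)$ rounds.*

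Within this class of algorithms, the bound is tight up to a constant factor in the number of rounds. It also fails for randomized algorithms, which solve simple inputs in three rounds of cost $O(n)$. Both facts are proved in Proposition 5.3. Theorem 1.3 is not a lower bound for unrestricted AMPC algorithms, which can also sort and broadcast.

### 1.2 Theoretical Motivation & Related Work

In the non-adaptive MPC model, deterministic connectivity in optimal space is well understood. Coy and Czumaj [CC22] obtained $O(\log D+\log\log_{m/n}n)$ rounds for diameter $D$, and Balliu et al. [BLM+23] obtained $O(\log D)$ rounds for forests. On a path, both bounds are $\Theta(\log n)$.

In AMPC, the connectivity algorithms of [BDE+19, BDE+20, LŁMU23] are randomized. Deterministic AMPC algorithms have been studied with polynomially larger total space, for space-bounded complexity classes [CPV23] and for coloring [LMPU24]. We know of no published deterministic algorithm with $o(\log\log n)$ rounds in optimal space, even for cycles. The unconditional lower bound of Charikar, Ma and Tan [CMT20] is $\Omega(\log_S n)$, which is constant in our regime.

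We build on several earlier ideas.

- Phases with exponentially growing budgets come from Fredman and Tarjan [FT87] and, in AMPC, from [LŁMU23].
- Our hierarchy of independent sets is the iterated deterministic coin tossing of [CV86, SV94, MSU97].
- Our search in general graphs combines the truncated Prim search of [BDE+20] with union by size, in the spirit of [GHS83].
- Repeated contraction in minor-closed classes appears in [Mar04].
- Expanders have long been used to replicate data and work against an adversary [UW87, CGKS02].
- The lower bound extends the gluing argument of Burns [Bur80] for leader election on rings. Its pointer restriction is that of the VOLUME model [RS20].

### 1.3 Technical Challenges

Suppose that we want to shrink a graph with $N$ vertices by a factor $t$. Each vertex runs a search. We will arrange that the searches have average cost roughly $\log t$, while a few of them cost $\operatorname{poly}(t)$.

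The first difficulty is that we do not know which searches are expensive. If the assignment to machines is fixed in advance, the input may place all expensive searches on a few machines. Running until the budget is exhausted and then rebalancing does not help enough, because the same thing can happen again. Instead, we run each search on the $O(\log t)$ machines visited by a walk in an expander. Whichever machines turn out to be overloaded, only a $1/\operatorname{poly}(t)$ fraction of the searches lose all their copies. These few can be given their worst-case budget.

The second difficulty is that the number of edges must fall together with the number of vertices. We therefore contract only connected pieces, so that the current graph is always a minor of the input. Segments of an Euler tour overlap at vertices, and we have to turn them into disjoint connected pieces.

For the lower bound, Burns' argument builds a ring on which a single round is expensive. We need the opposite outcome: if the round is cheap, we need many inputs on which *every* process is short, so that the argument can be applied to the next round. We obtain them from the blocks left over in a maximal packing.

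## 2 Preliminaries

Logarithms are binary. We let $\log^{(k)}$ be the $k$-th iterate of $x\mapsto\max\{1,\log x\}$ and $\exp^{(k)}$ the $k$-th iterate of $x\mapsto 2^x$. Then $\log^* n$ is the least $k$ with $\log^{(k)}n=1$. We assume that $n$ is sufficiently large.

A *CC-labeling* gives two vertices equal labels exactly when they are connected. Edge weights are made distinct by breaking ties with edge indices, and $\mathrm{MSF}(G)$ denotes the minimum spanning forest.

Sorting and prefix sums take $O(1)$ deterministic rounds and linear total space [Goo99, GSZ11]. We use them without comment to index items consecutively, remove duplicates and aggregate by key. Space bounds in lemmas omit an additive $O(n+m)$, which also pays for carrying data between rounds.

The *current graph* is a simple graph without isolated vertices, with $N$ vertices and $M$ edges. Given $F\subseteq\mathrm{MSF}(G)$ and a CC-labeling of $(V(G),F)$, the operation $\mathsf{Contract}(G,F)$ contracts $F$. It keeps the lightest edge of each parallel class and deletes loops and isolated vertices. This takes $O(1)$ rounds and linear space.

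**Observation 2.1.** *The graph $G'=\mathsf{Contract}(G,F)$ is a minor of $G$, and $\mathrm{MSF}(G)=F\cup\mathrm{MSF}(G')$. If $F$ omits $r$ edges of $\mathrm{MSF}(G)$, then $G'$ has at most $2r$ vertices.*

The last claim holds because every vertex of $G'$ is incident to an edge of $\mathrm{MSF}(G')$. After each contraction, every input vertex updates its label to the smallest input vertex merged with it. Once the current graph is empty, these labels form a CC-labeling and the contracted edges form the minimum spanning forest.

We use three published results.

**Lemma 2.2** ([CV86]). *There are an integer $c=O(\log^* n)$, $c\geq1$, and a rule with the following property. On any directed cycle of length at least two with distinct $O(\log n)$-bit identifiers, the rule selects a maximal independent set. Whether an element is selected depends only on the identifiers of the element, its $c$ predecessors and its $c$ successors, wrapping around if necessary.*

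**Lemma 2.3** ([AKS87]; see [HLW06, Theorems 3.6 and 8.2]). *There is a constant $d$ such that, for every perfect square $P$, there is an explicit $d$-regular multigraph on $P$ vertices with the following property. For every set $U$ of at most $P/4$ vertices and every $\ell$, at most a $2^{-\ell}$ fraction of the $Pd^\ell$ walks with $\ell$ steps stay inside $U$.*

One can take a constant power of the Margulis–Gabber–Galil graph whose nontrivial normalized eigenvalues are at most $1/4$ in absolute value.

**Lemma 2.4** ([Kos84, Tho84]). *Every simple minor of a graph with Hadwiger number $h\ge2$ has $O(h\sqrt{\log h})$ edges per vertex.*

We fix $c$ as in Lemma 2.2 and set
$$x_0=(2^{10}c)^8,\qquad g(x)=2^{x^{1/8}}.$$

**Observation 2.5.**

1. *If $k\le\frac12\log^* n$, then $\log^{(k)}n\ge x_0$.*
2. *If $x\ge\max\{x_0,\log^{(k)}n\}$, then applying $g$ to $x$ a total of $2k+2$ times gives at least $2^n$.*

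*Proof.* In the first case, $\log^{(k)}n$ exceeds a tower of height $\frac12\log^* n-2$, whereas $x_0$ is polynomial in $\log^* n$. For the second claim, $u\ge64\log u$ holds for $u\ge 2^{10}$. Taking $u=x^{1/8}$ gives $g(x)\ge x$ and $g(g(x))\ge2^x$. Finally, $\exp^{(k+1)}(\log^{(k)}n)\ge2^n$. ∎

## 3 Forest Connectivity

In this section we prove Theorem 1.1. Let $T=n\log^{(k)}n$, and let $x=T/N$ be the current space per vertex. The parameter $B=\Theta(\log n)$ is fixed after Lemma 3.2.

**Algorithm 1** (connected components of a forest $G$).

1. While $G$ is nonempty and $x<x_0$, set $G\leftarrow\mathsf{Contract}(G,\mathsf{Cut}(G,4))$.
2. While $G$ is nonempty, set $b\leftarrow\min\{\lfloor\sqrt x/c\rfloor,B\}$ and $G\leftarrow\mathsf{Contract}(G,\mathsf{Cut}(G,b))$.

**High level view.** The first loop is a warm-up that frees enough space for symmetry breaking. In the second loop, the space per vertex grows exponentially in each iteration. Both rely on the following lemma.

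**Lemma 3.1** ($\mathsf{Cut}$). *Given a forest $F$ on $N$ vertices and $1\le b\le B$, we can deterministically compute a subforest $F'$ that omits at most $2N/2^b$ edges of $F$, together with a CC-labeling of $F'$. This takes $O(1)$ rounds and $O(c^2b^2N)$ total space. For $b=4$ and any $T\ge N$, it can instead be done in $O(1+cN/T)$ rounds and $O(T)$ total space.*

### 3.1 Load balancing

A *job* is a deterministic procedure, specified by an index, that queries the current DHT and writes its results to the next one. Its *cost* is its number of queries and writes, and is at least one. All our jobs use memory proportional to their cost.

**Lemma 3.2.** *There is a constant $0<\gamma\le1/2$ such that the following holds. Suppose that $N$ jobs have cost at most $L$ each and at most $\sigma N$ in total, where $2\le L\le S^\gamma$ and $1\le\sigma\le L$. Only $N$, $L$ and $\sigma$ need to be known. Then all jobs can be executed deterministically in $O(1)$ rounds and $O(\sigma N\log L)$ total space.*

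*Proof.* Let $\ell=\lceil\log L\rceil$ and $Q=4(\ell+1)\sigma d^\ell$. Since $Q=L^{O(1)}$, we can choose $\gamma$ so that $Q\le S$ and $Ld^\ell\le S$. If $N\le d^\ell$, a single machine runs all jobs. Otherwise let $P$ be the least perfect square with $Pd^\ell\ge N$. Then $Pd^\ell\le4N$.

Create one *worker* for each vertex of the graph of Lemma 2.3. Associate job $j$ with the $j$-th walk of $\ell$ steps, and give a copy of the job to every worker on that walk. A worker lies on at most $(\ell+1)d^\ell$ walks and can list them without queries. It runs its copies until it has finished them or spent $Q$ operations. Packing $\lfloor S/Q\rfloor$ workers into each machine, this takes one round and total space $O(PQ)=O(\sigma N\log L)$.

The total cost of all copies is at most $(\ell+1)\sigma N\le PQ/4$. Hence at most $P/4$ workers fail to finish. A job remains unfinished only if its entire walk consists of such workers. By Lemma 2.3, at most $Pd^\ell2^{-\ell}\le4N/L$ jobs remain.

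We index the remaining jobs consecutively and give each of them a budget of $L$, which needs $O(N)$ total space. All completed copies of a job have the same output, and we keep one. ∎

From now on, $B=\lfloor\varepsilon\log n\rfloor$ with $\varepsilon=\gamma\delta/4$. Thus any quantity that is $O(c\,9^B)$ is at most $S^\gamma$.

### 3.2 Splitting cycles

**Lemma 3.3** ($\mathsf{Split}$). *Consider disjoint directed cycles with $N$ elements in total, and let $b\ge1$. There are $N$ jobs, of cost $O(c\,3^b)$ each and $O(cbN)$ in total, that partition the cycles into segments such that:*

1. *every segment has at most $3^b$ elements;*
2. *if a cycle has more than one segment, then each of its segments has at least $2^b$ elements.*

*Each element learns its position in its segment and the first element of that segment, which we call the* owner.

*Proof.* Fix a cycle $C$ and let $R_0=C$. As long as $i<b$ and $|R_i|\ge2$, let $R_{i+1}$ be the set that Lemma 2.2 selects in the cycle formed by $R_i$. An *$i$-segment* runs from an element of $R_i$ up to, but not including, the next one.

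Each $(i+1)$-segment is a union of two or three $i$-segments. Hence $i$-segments have length between $2^i$ and $3^i$. The segments of the last level satisfy both properties.

We now show how to compute them locally. Unroll $C$ into a periodic sequence, and suppose that we have read an interval $J$ of it. We know $R_0$ on $J_0=J$. If $R_{j-1}\cap J_{j-1}=\{u_1,\dots,u_q\}$ is known, then the rule determines $R_j$ on $J_j=[u_{c+1},u_{q-c}]$. This interval is empty if $q\le2c$.

*Claim.* Let $I$ be an interval with endpoints in $R_j$. If $J$ contains $I$ extended by $c$ $j$-segments on each side, then $J_j\supseteq I$.

The case $j=0$ is trivial. For $j\ge1$, let $I'$ be $I$ extended by $c$ $(j-1)$-segments on each side. Every $j$-segment contains at least two $(j-1)$-segments, so $J$ contains $I'$ extended by another $c$ $(j-1)$-segments on each side. By induction $J_{j-1}\supseteq I'$, and therefore $J_j\supseteq I$. This proves the claim.

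The job of an element $v$ goes through the levels $i=0,1,\dots$ as long as $v\in R_i$. At level $i$ it reads intervals of radius $1,2,4,\dots$ around $v$, until $J_i$ contains the $c$ predecessors and $c$ successors of $v$ in $R_i$. If $i=b$, or if $v$ is its own successor in $R_i$, the job writes the output for its $i$-segment and stops. Otherwise it decides whether $v\in R_{i+1}$.

By the claim, the cost of level $i$ is proportional to the total length of the $2c$ $i$-segments on each side of $v$. This is $O(c\,3^i)$. When we sum over $v\in R_i$, each $i$-segment is counted $4c$ times, so the level costs $O(c|C|)$ in total. Summing over the levels gives both bounds. ∎

By Lemma 3.2, for $b\le2B$ the procedure $\mathsf{Split}$ takes $O(1)$ rounds and total space
$$O\big(cbN\log(c\,3^b)\big)=O(c^2b^2N).$$
For constant $b$, every job costs $O(c)$. We can then also run the jobs in $\lceil cN/T\rceil$ consecutive batches, each using $O(T)$ total space.

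### 3.3 Proof of Lemma 3.1

Replace each edge of $F$ by two opposite *darts*, and order the neighbors of each vertex cyclically. Let the successor of the dart $(u,v)$ be $(v,w)$, where $w$ follows $u$ at $v$. This turns each tree with at least one edge into one directed cycle, its Euler tour [TV85]. Apply $\mathsf{Split}$ with parameter $b$ to these tours.

**Choosing $F'$.** Number the positions in each segment from $0$. For a non-isolated vertex $v$, let $p(v)$ be the smallest position of a dart with tail $v$. If $p(v)=0$, call $v$ a *root*. Otherwise choose a dart that attains the minimum, and let $(u,v)$ be the preceding dart in its segment. Make $u$ the parent of $v$, and let $F'$ consist of the parent edges.

We have $p(u)<p(v)$. So $F'$ is a rooted forest of depth less than $3^b$.

A tree of $F$ whose tour has $q$ segments contains at most $q$ roots, and thus loses at most $q-1$ edges. If $q>1$, each of its segments has at least $2^b$ darts. There are fewer than $2N$ darts, so at most $2N/2^b$ edges are lost in total.

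**Labeling $F'$.** The trees of $F'$ are shallow, but they may be large. Apply $\mathsf{Split}$ with parameter $2b$ to the Euler tours of $F'$. If a tour is a single segment, label its tree by the owner of that segment.

All other segments have at least $4^b$ darts, so there are at most $2N/4^b$ of them. For each one, follow parent pointers from the tail of its owner to the root. This takes at most $3^b$ queries per segment, hence $O(N)$ total space with equal budgets. The root becomes the label of all vertices on the segment. Isolated vertices of $F'$ label themselves.

Apart from the two calls to $\mathsf{Split}$, everything takes $O(1)$ rounds and $O(N)$ space. The stated bounds follow. ∎

### 3.4 Proof of Theorem 1.1

By Lemma 3.1 and Observation 2.1, an iteration with parameter $b$ leaves at most $4N/2^b$ vertices.

**First loop.** Initially $x\ge\log^{(k)}n$. By Observation 2.5, this loop runs only if $k>\frac12\log^* n$. Each iteration at least halves $N$, so there are $O(\log x_0)$ iterations. Using the batched version of $\mathsf{Cut}$, they take
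$$O\Big(\log x_0+\sum_{i\ge0}\frac{cn}{2^iT}\Big)=O(\log^* n)=O(k)$$
rounds and $O(T)$ total space.

**Second loop.** An iteration takes $O(1)$ rounds and total space $O(c^2b^2N)=O(xN)=O(T)$. If $b=B$, then $N$ falls by a factor $n^{\Omega(1)}$, which can happen only $O(1)$ times. Otherwise, since $c\le x^{1/8}$, the new space per vertex is at least
$$x2^b/4\ \ge\ (x/8)\,2^{\sqrt x/c}\ \ge\ g(x).$$
By Observation 2.5, after $2k+2$ such iterations we would have $x\ge2^n>T$. So the graph is empty by then. ∎

## 4 General Graphs

In this section we prove Theorem 1.2. To use $\mathsf{Cut}$, we first need to find most of the minimum spanning forest.

**Lemma 4.1.** *Let $1\le b\le B$ and $t=2^b$. Each of the following deterministic procedures takes $O(1)$ rounds and returns a subset of $\mathrm{MSF}(G)$.*

1. *$\mathsf{DenseForest}(G,b)$ omits at most $2N/t$ edges and uses $O(Nt^2)$ total space.*
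2. *$\mathsf{SparseForest}(G,b)$ omits at most $4M/t$ edges and uses $O(Mb^2)$ total space.*

We prove the lemma in Section 4.2. Let $\mathsf{Dense}(b)$ and $\mathsf{Sparse}(b)$ be the steps that run the respective procedure, apply $\mathsf{Cut}$ with parameter $b$ to the result, and contract.

Let $N'$ be the number of vertices after such a step. By Lemma 3.1, Observation 2.1 and $N\le2M$, we have:

| Step | Vertices afterwards | Total space |
|---|---|---|
| $\mathsf{Dense}(b)$ | $N'\le8N/2^b$ | $O(4^bN+c^2b^2N)$ |
| $\mathsf{Sparse}(b)$ | $N'\le16M/2^b$ | $O(c^2b^2M)$ |

Neither step increases $N$ or $M$. Let $T=m+n\log^{(k)}n$. The quantities $x=T/N$ and $y=T/M$ always refer to the current graph, and the algorithm stops as soon as that graph is empty.

**Algorithm 2** (general graphs).

1. While $x<x_0$, run $\mathsf{Dense}(4)$.
2. Repeat the following two steps.
   - (a) Run $\mathsf{Dense}(\min\{\lfloor\frac12\log x\rfloor,B\})$.
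   - (b) If $y\ge c^2$, run $\mathsf{Sparse}(\min\{\lfloor\sqrt y/c\rfloor,B\})$.

### 4.1 Proof of Theorem 1.2

Correctness follows from Observation 2.1. Each iteration of the first loop halves $N$. As in Section 3.4, that loop takes $O(k)$ rounds and $O(T)$ total space.

In step (a) we have $4^b\le x$ and $c^2b^2=O(x)$. In step (b) we have $c^2b^2\le y$. So both take $O(1)$ rounds and $O(T)$ total space. It remains to count the iterations of the second loop.

Call a step *capped* if its parameter is $B$. Since $x,y\ge1$, after a capped step we have $x\ge2^B/16=n^{\Omega(1)}$. From then on, every execution of (a) divides $N$ by $n^{\Omega(1)}$, and the algorithm ends within $O(1)$ iterations. It therefore suffices to count the iterations before the first capped step.

An uncapped step (a) has $2^b\ge\sqrt x/2$. It raises $x$ to at least $x^{3/2}/16\ge x^{5/4}$.

The current graph is a simple minor of the input. By Lemma 2.4, we always have $M\le\rho N$ for some $\rho=O(h\sqrt{\log h})$. After $O(\log\log h)$ iterations, $x\ge\rho^2$.

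From that point on, $y\ge x/\rho\ge\sqrt x$, and so $\sqrt y/c\ge x^{1/8}$. Thus step (b) is executed, and if it is uncapped it raises $x$ to at least
$$y\,2^b/16\ \ge\ (y/32)\,2^{x^{1/8}}\ \ge\ g(x).$$
By Observation 2.5, at most $2k+2$ further iterations are possible. ∎

### 4.2 Proof of Lemma 4.1

Consider Kruskal's algorithm on a simple graph with $N$ vertices. Call the vertex sets that it forms, including the singletons, *clusters*.

When an edge $e$ merges two clusters, the larger cluster *wins*. A tie is won by the cluster containing the smaller endpoint of $e$. A singleton is its own *leader*, and a merged cluster inherits the leader of the winner.

Let $A(v)$ be the largest cluster led by $v$. Unless $A(v)$ is a whole component, it loses at some edge $e(v)$. Each merge retires exactly one leader, so every edge of the minimum spanning forest equals $e(v)$ for exactly one $v$.

**Claim 4.2.** *At most $2N/t$ vertices have $|A(v)|\ge t$, and $\sum_v\min\{|A(v)|,t\}\le(b+2)N$.*

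*Proof.* The sets $A(v)$ are distinct and form a laminar family. If $A(v)\subsetneq A(w)$, then $A(w)$ contains the cluster formed at $e(v)$, so $|A(w)|\ge2|A(v)|$. Hence, for each $j$, the sets with size in $[2^j,2^{j+1})$ are disjoint. There are at most $N/2^j$ of them, and their sizes sum to at most $N$. Sum the first bound over $j\ge b$ and the second over $j<b$. ∎

The job of $v$ starts with $A=\{v\}$ and repeats the following.

1. If $|A|\ge t$, or no edge leaves $A$, stop without output.
2. Let $e$ be the lightest edge leaving $A$. From its outer endpoint, explore along edges lighter than $e$, until the explored set $A'$ cannot be extended or has more than $|A|$ vertices.
3. If $A$ loses against $A'$, output $e$ and stop. Otherwise set $A\leftarrow A\cup A'$.

For a cluster $A$, the next merge involving $A$ occurs at its lightest outgoing edge $e$. The other cluster in that merge is the component of the outer endpoint among the edges lighter than $e$. By induction, the job follows exactly the clusters led by $v$. It outputs $e(v)$ whenever that edge exists and $|A(v)|<t$. By Claim 4.2, the jobs together omit at most $2N/t$ forest edges.

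The job of $v$ visits at most $2\min\{|A(v)|,t\}+1$ vertices.

**$\mathsf{DenseForest}$.** Sort all adjacency lists by weight. A job only ever looks for a lightest edge leaving a set of at most $2t+1$ vertices. Since the graph is simple, the first $2t+1$ entries of each visited list suffice. We give every job a budget of $O(t^2)\le S$.

**$\mathsf{SparseForest}$.** Replace each vertex by a path with one vertex per incident edge. Give the path edges distinct weights below all original weights. The new graph has $2M$ vertices and maximum degree three. Its minimum spanning forest consists of the path edges and $\mathrm{MSF}(G)$.

Run the jobs on this graph and return the original edges that they output. At most $4M/t$ edges are omitted. Each job costs $O(t)$, and by Claim 4.2 the total cost is $O(bM)$. Lemma 3.2 executes the jobs in $O(Mb^2)$ total space. ∎

## 5 Lower Bound

We first define the model. The input is a union of directed cycles on $\{1,\dots,n\}$. Every vertex has a *cell*, which holds arbitrary data and a set of *pointers*. Initially it holds the names of the vertex, its predecessor and its successor, and pointers to these three.

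In each round, every vertex runs a process that starts with the contents of its own cell.

- The process may repeatedly *read* the cell of a vertex to which it holds a pointer. It obtains all data and pointers that the cell contained at the start of the round.
- It may then *write* to vertices to which it holds pointers. A write appends any data, and any of the process's pointers, to the cell. Writes to one cell are ordered by sender.

Processes may depend arbitrarily on $n$, on the round number and on what they have read. After the last round, each vertex computes its label from its cell. Pointers never leave a cycle, so the execution on one cycle is independent of the others.

Fix a deterministic $k$-round algorithm whose rounds cost at most $sn$ on all simple inputs, where $s\ge1$. On other inputs we assume nothing about its cost or correctness, and we let its processes stop wherever their behavior is undefined.

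### 5.1 Tame families

A *family* $\mathcal B$ is a set of disjoint strings, called *blocks*, of distinct vertices from $\{1,\dots,\lfloor n/2\rfloor\}$. All blocks have the same even length $\lambda$. The *mass* of the family is $|\mathcal B|\lambda/n$. A *$\mathcal B$-cycle* is a cyclic concatenation of at least five distinct blocks.

**Definition 5.1.** The family $\mathcal B$ is *$i$-tame* if, on all $\mathcal B$-cycles, the cell of each vertex $v$ after round $i$ satisfies two conditions.

- (T1) Its pointers lead to vertices within distance $\lambda/2$ of $v$.
- (T2) Its contents are determined by the string of vertices within distance $\lambda/2$ of $v$.

If a family has block length $\lambda$ and mass at least $\mu$, we say that it has *complexity* $z=60s\lambda/\mu$. Note that $z\ge120$.

**Lemma 5.2.** *Let $i<k$. If there is an $i$-tame family of complexity $z$ with $2^z\le\sqrt n$, then there is an $(i+1)$-tame family of complexity at most $2^z$.*

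*Proof.* Let $\mathcal B$ be the given family, with parameters $\lambda$ and $\mu$. Put
$$r=\lambda/2,\qquad \lambda_j=5^j\lambda,\qquad J=\lfloor5s\lambda/\mu\rfloor+1\le z/10.$$
We build families $\mathcal B_0=\mathcal B,\mathcal B_1,\dots,\mathcal B_J$. The blocks of $\mathcal B_j$ have length $\lambda_j$ and are concatenations of blocks of $\mathcal B$.

**Active tuples.** Let $X_1,\dots,X_5$ be distinct blocks of $\mathcal B_j$, placed consecutively on a $\mathcal B$-cycle. Call this tuple *active* if, in round $i+1$, the process of some vertex of $X_3$ reads or writes a cell outside $X_2X_3X_4$. By (T2), the cells of $X_2X_3X_4$ are determined by the tuple. So is the behavior of each such process, up to and including its first attempt to access another cell. Hence being active does not depend on the rest of the cycle.

Such a process makes at least $2\cdot5^j$ reads in $X_2\cup X_4$. Indeed, by (T1) and symmetry, we may assume that its first outside access is to $X_5$. Again by (T1), after $q$ reads in $X_4$ its pointers reach at most $(q+1)r$ positions beyond the end of $X_3$. It needs $(q+1)r>\lambda_j=2\cdot5^jr$, which gives $q\ge2\cdot5^j$.

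Choose a maximal collection of disjoint active tuples in $\mathcal B_j$. Their concatenations form $\mathcal B_{j+1}$. Let $\mathcal C_j$ be the family of unused blocks. By maximality, $\mathcal C_j$ contains no active tuple.

**Some $\mathcal C_j$ is large.** Suppose that every $\mathcal C_j$ with $j<J$ has mass less than $\mu/(2J)$. Then $\mathcal B_J$ has mass at least $\mu/2$. Join its blocks into one cycle, and join all other vertices into a second cycle. This input is simple, because $\mu n/2\ge60n/z\ge\sqrt n$ and the second cycle has at least $n/2$ vertices.

For each $j<J$, a block of $\mathcal B_J$ contains $5^{J-j-1}$ of the chosen level-$j$ tuples. Each of them forces $2\cdot5^j$ reads in round $i+1$. No read is counted twice: the tuple that counts it is the smallest block of the hierarchy containing both the reading vertex and the cell that is read. The round therefore costs at least
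$$\frac{\mu n}{2\cdot5^J\lambda}\cdot J\cdot2\cdot5^{J-1}=\frac{\mu nJ}{5\lambda}>sn,$$
a contradiction. So some $\mathcal C_j$ has mass at least $\mu/(2J)$.

**The new family.** Concatenate the blocks of $\mathcal C_j$ in groups of ten, and discard the fewer than ten that remain. Call the resulting family $\mathcal B'$. Let $\lambda'=10\lambda_j$ and $\mu'=\mu/(4J)$. Then
$$\frac{60s\lambda'}{\mu'}\le40J5^Jz\le4z^25^{z/10}\le2^z.$$
In particular $\lambda'\le\mu'n$. Hence the discarded blocks have mass at most $\mu'$, and $\mathcal B'$ has mass at least $\mu'$.

It remains to check that $\mathcal B'$ is $(i+1)$-tame. A $\mathcal B'$-cycle is a $\mathcal B$-cycle made of blocks of $\mathcal C_j$. Since no tuple of $\mathcal C_j$ is active, in round $i+1$ every process accesses only cells within distance $2\lambda_j$ of its vertex.

Consequently, a vertex $v$ receives writes only from vertices within distance $2\lambda_j$. The processes of those vertices are determined by the old cells within distance $4\lambda_j$ of $v$. By (T1) and (T2) for $\mathcal B$, the new cell of $v$ points only to vertices within distance $4\lambda_j+r\le\lambda'/2$, and it is determined by the string of those vertices. ∎

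### 5.2 Proof of Theorem 1.3

Suppose that $\exp^{(k)}(360s)\le\sqrt n$. The $\lfloor n/4\rfloor$ pairs $(1,2),(3,4),\dots$ form a $0$-tame family with $\lambda=2$ and mass at least $1/3$. Its complexity is $360s$.

Applying Lemma 5.2 $k$ times gives a $k$-tame family of complexity at most $\sqrt n$. This family has at least $\mu n/\lambda\ge60\sqrt n$ blocks. Split them as evenly as possible into two groups, and concatenate the groups into strings $X$ and $Y$.

Consider two inputs. In the first, $XY$ forms one cycle. In the second, $X$ and $Y$ form separate cycles. In both, the remaining vertices form one further cycle, so both inputs are simple.

Let $u$ and $v$ be vertices in the second blocks of $X$ and $Y$, respectively. By (T2), each of them has the same final cell in both inputs, and thus the same label. But they are connected in the first input and not in the second, so the algorithm errs.

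A correct algorithm therefore has $\exp^{(k)}(360s)>\sqrt n$. This gives
$$360s\ge\log^{(k)}\sqrt n\ge\tfrac12\log^{(k)}n.$$
The last inequality follows by induction on $k$, since $a\ge a'/2$ implies $\log^{(1)}a\ge\frac12\log^{(1)}a'$. ∎

### 5.3 Tightness and the role of randomness

**Proposition 5.3.**

1. *For every $1\le k\le\log^* n$, a deterministic vertex-centric algorithm labels any union of cycles in $O(k)$ rounds of cost $O(n\log^{(k)}n)$.*
2. *A randomized vertex-centric algorithm labels simple inputs in three rounds of cost $O(n)$, with high probability.*

*Proof.* The jobs of Lemma 3.3 only follow pointers, so they can run as processes. Each owner stores pointers to the previous and next owner, and to all input vertices that its segment represents. If its segment is a whole cycle, it writes its name to those vertices. Thus one round of cost $O(n+cbN)$ replaces cycles with $N$ elements by cycles with at most $N/2^b$ elements.

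For the first claim, let $s=\log^{(k)}n$ and maintain a bound $N\le sn/x$, starting from $x=s$. If $x\ge x_0$, take $b=\lfloor x/c\rfloor$. The round costs $O(sn)$ and replaces $x$ by $x2^b\ge g(x)$. By Observation 2.5, $O(k)$ such rounds suffice.

If $s<x_0$, then $k>\frac12\log^* n$, and we first perform one step with $b=\lceil\log x_0\rceil$. Its result at each vertex is determined by a window of radius $\operatorname{poly}(c)$. Every vertex can double its known window with two reads. So this step takes $O(\log x_0)=O(k)$ rounds of cost $O(n)$, after which $x\ge sx_0$.

For the second claim we use the sampling of [BDE+19]. In the first round, mark each vertex with probability $n^{-1/4}$. With high probability, every cycle contains a marked vertex and there are $O(n^{3/4})$ marked vertices. In the second round, every marked vertex walks to the nearest marked vertex in each direction, at total cost $O(n)$. In the third round, apply the step above to the marked vertices with $b=\lceil\log n\rceil$. It labels all cycles at cost $O(n+cn^{3/4}\log n)=O(n)$. ∎
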